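# A Short Proof of FDR Control for Localized Conformal $p$-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Lu, Wang and Zou (2024) use localized conformal $p$-values to detect conditional outliers, and state that their algorithm controls the false discovery rate (FDR) in finite samples. We give a short proof from first principles. It integrates out the three random variables drawn for a test point, exchanges two observations, and lays intervals end to end. Weighted exchangeability, conditioning on an unordered sample and conditional independence are not needed. The proof covers the algorithm as printed and every variant with the symmetry that the original argument relies on. The text introducing the algorithm describes a slightly different rule, which lacks this symmetry. We show that at every nominal level the FDR of that rule can exceed the level.

## 1 Introduction

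Conformal inference turns an arbitrary score function into $p$-values that are valid in finite samples. Given clean data and $m$ test points, of which those indexed by $\mathcal I$ are inliers, outlier detection seeks a rejection set $\mathcal R$ with

$$
\mathrm{FDR}=\mathbb E\left(\frac{|\mathcal I\cap\mathcal R|}{|\mathcal R|\vee1}\right)\le\alpha .
$$

To find outliers in the conditional law of $Y$ given $X$, Wu et al. (2024) weight the clean data by a kernel centred at a random point near the test covariate. They threshold the resulting localized conformal $p$-values (LCPs) and then prune the rejections at random. Their Theorem 5 says that the output satisfies the bound above when the covariate distribution does not change. This is the first error guarantee announced in their abstract, and we take it as their main theorem. All numbering refers to their arXiv version.

Their proof has five ingredients:

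- a pruning lemma quoted from Jin and Candès (2023);
- conditioning on the kernel centres and on an unordered sample;
- a conditional independence statement;
- a second $p$-value with randomized ties;
- the exact conditional uniformity of that $p$-value, obtained from weighted exchangeability.

We prove the pruning bound in a few lines and dispense with the other four ingredients. The idea is to integrate over the kernel centre instead of conditioning on it. The density of the centre cancels the weight of the test point, and what remains is the expected length of an interval under i.i.d. sampling.

### 1.1 Our contributions

- We prove the FDR theorem for every kernel and score, with ties allowed. The proof invokes no result from conformal inference or multiple testing.
- Two more inequalities extend the proof to a multiplicative FDR bound under covariate shift.
- The pseudocode of Wu et al. (2024) and the text preceding it define different procedures. We prove the theorem for the pseudocode, disprove it for the rule in the text, and prove it for a natural repair of that rule.

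### 1.2 Related works

- **Localized conformal inference.** Random kernel centres are due to Hore and Barber (2023). They prove validity by conditioning on the centre and applying the weighted conformal theory of Tibshirani et al. (2019). Angelopoulos et al. (2024, Theorem 7.12) follow the same route, and the framework of Barber and Tibshirani (2025) also works with conditional laws.

- **Conditional calibration.** Pruning comes from Fithian and Lei (2022), and Jin and Candès (2023) adapted it to weighted conformal $p$-values. Our Step 1 is the usual leave-one-out argument behind it. Pruning can also be viewed as a randomized e-BH procedure (Jin and Candès, 2023; Xu and Ramdas, 2023), which still leaves the e-value property to be proved. Wu et al. (2026) prove FDR control for a related method, again by conditioning on an unordered sample.

- **Weighted $p$-values.** The argument closest to ours is that of Harrison (2012). He treats importance sampling $p$-values by a change of measure, symmetrization and a deterministic inequality. Our Steps 2 and 3 adapt his idea to a random centre, a smoothed $p$-value and a data-dependent threshold. Representing smoothed $p$-values by intervals is standard; see, for example, Lim (2026, Lemma 1). Lim also shows that the Benjamini–Hochberg (BH) procedure can exceed its level on weighted conformal $p$-values. His examples involve neither localization nor pruning.

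### 1.3 Organization and notations

Section 2 defines the procedures, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix A.

**Notations.** We write $[m]=\{1,\dots,m\}$ and use $\mathbb I\{\cdot\}$ for indicators. Fix $\alpha\in(0,1)$. For a list of $m$ numbers, $\mathrm{BH}(\cdot)$ is the number of rejections made by the procedure of Benjamini and Hochberg (1995). It equals the largest $r\in\{0,\dots,m\}$ such that at least $r$ entries are at most $\alpha r/m$.

## 2 Localized conformal $p$-values

### 2.1 Recap: data and localization

We condition on the training data throughout, so the score $V$ is a fixed measurable real function. The calibration points $Z_{1i}=(X_{1i},Y_{1i})$, $i\in[n]$, have law $P_1=P_{1,X}\times P_{1,Y\mid X}$. The test points $Z_{2j}=(X_{2j},Y_{2j})$, $j\in[m]$, have laws $P_{2,X}\times P_{2,j,Y\mid X}$. All observations are independent, and their scores are denoted by $V_{1i}$ and $V_{2j}$. Test point $j$ is an inlier if $P_{2,j,Y\mid X}=P_{1,Y\mid X}$.

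Let $H$ be a measurable kernel such that $H(x,\cdot)$ is a probability density on $\mathbb R^d$ for every $x$. This includes the kernels $h^{-d}K((x-u)/h)$ of Wu et al. (2024). For each test point, independently draw a centre $\tilde X_{2j}\sim H(X_{2j},\cdot)$ and two variables $\xi_j,\zeta_j\sim\mathrm U[0,1]$. The LCP is

$$
p_j=\frac{\sum_{i=1}^nH(X_{1i},\tilde X_{2j})\,\mathbb I\{V_{2j}\le V_{1i}\}+\xi_jH(X_{2j},\tilde X_{2j})}{\sum_{i=1}^nH(X_{1i},\tilde X_{2j})+H(X_{2j},\tilde X_{2j})}.\tag{1}
$$

Its denominator is positive almost surely.

### 2.2 From $p$-values to rejections

The procedure uses counts $R_1,\dots,R_m\in[m]$, computed without the $\zeta$'s. Say that $j$ *passes* if $p_j\le\alpha R_j/m$. Put $s_j=\zeta_jR_j$ if $j$ passes, and $s_j=\infty$ otherwise. The output is

$$
\mathcal R=\{j:s_j\le r^*\},\qquad r^*=\max\big\{r\in\{0,\dots,m\}:\#\{j:s_j\le r\}\ge r\big\}.\tag{2}
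$$

This is equation (8) of Wu et al. (2024), with $R_j=|\widehat{\mathcal R}_{j\to0}|$.

Their auxiliary $p$-value $p_j^{(l)}$ is (1) with $\xi_j$ replaced by $\xi_j\mathbb I\{V_{2j}\le V_{2l}\}$. In particular, $p_j^{(l)}\le p_j$. We distinguish three choices of counts.

- **(a) The algorithm.** Lines 5–6 of their Algorithm 1, to which their Theorem 5 refers, set $R_j=\mathrm{BH}\big(0,(p_j^{(l)})_{l\ne j}\big)$.
- **(b) The text.** The sentence after their equation (7) transposes the indices and sets $R_j=\mathrm{BH}\big(0,(p_l^{(j)})_{l\ne j}\big)$.
- **(c) The pooled rule.** Let $\bar p_l^{(j)}$ be the LCP of test point $l$ after $Z_{2j}$ is appended to the calibration sample, and set $R_j=\mathrm{BH}\big(0,(\bar p_l^{(j)})_{l\ne j}\big)$. Jin and Candès (2023) and Wu et al. (2026) pool in a similar way.

## 3 Conditional outlier detection

### 3.1 Finite-sample FDR control

The original proof relies on the following symmetry of the counts.

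**Assumption 1.** Each $R_j$ is a measurable function of the observations, the centres and $(\xi_l)_{l\ne j}$. Its value is unchanged when $Z_{2j}$ is exchanged with a calibration point and all other arguments, including the centres, are held fixed.

Rule (c) satisfies Assumption 1 because $\bar p_l^{(j)}$ is symmetric in the pooled sample.

**Theorem 1 (Finite-sample FDR control).** *Suppose $P_{1,X}=P_{2,X}$. Let the counts be those of Algorithm 1 of Wu et al. (2024), namely (a), or any counts satisfying Assumption 1. Then the output (2) satisfies*

$$
\mathrm{FDR}\le\frac{|\mathcal I|}{m}\,\alpha\le\alpha .
$$

**Remark 1.** Steps 2 and 3 of the proof, applied with a constant threshold $t\in(0,1]$, give $\Pr(p_j\le t)\le t$ for an inlier. Equality holds when the scores are almost surely distinct, since (5) below is then an equality. So the same lines also prove Theorem 1 of Wu et al. (2024).

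### 3.2 Covariate shift

The hypothesis $P_{1,X}=P_{2,X}$ is used only when two observations are exchanged, and it can be relaxed.

**Theorem 2.** *Suppose $P_{2,X}$ has density $g$ with respect to $P_{1,X}$. Suppose also that $g(x)\le\kappa g(x')$ whenever $H(x,u)H(x',u)>0$ for some $u$. Then, for the counts in Theorem 1, $\mathrm{FDR}\le\kappa\alpha|\mathcal I|/m$.*

For instance, if $H(x,\cdot)$ is supported within distance $h$ of $x$ and $\log g$ is $L$-Lipschitz, one may take $\kappa=e^{2Lh}$.

### 3.3 The role of symmetry

The proof in Wu et al. (2024) is written for rule (b) and asserts that this rule has the symmetry in Assumption 1. In general it does not. The comparison with $V_{2j}$ enters $p_l^{(j)}$ with weight $\xi_lH(X_{2l},\tilde X_{2l})$, whereas a calibration point in the same position would receive weight $H(X_{2j},\tilde X_{2l})$. The next result shows that no other argument can close this gap.

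**Theorem 3 (Failure of rule (b)).** *Let $\alpha\in(0,1)$, $n=\lfloor1/\alpha\rfloor$ and $m=2$. Let all observations be i.i.d., with $X$ uniform on $\{0,2\}$ and $Y\sim\mathrm U[0,1]$ independent of $X$. Take $V(x,y)=y$ and $H(x,u)=\mathbb I\{|x-u|\le1/2\}$. Then rule (b) gives*

$$
\mathrm{FDR}=\alpha+\frac{\{(n+1)\alpha-1\}(1-\alpha)}{2^{n+1}(n+1)(n+2)}>\alpha .
$$

## 4 Concluding remarks

First, the order of the indices in rule (a) is probably a misprint, since that rule acts exactly like the constant counts $R_j=m$. The substance of Theorem 1 is therefore the statement under Assumption 1. Rule (c) retains the data-dependent BH thresholds of rule (b) and has the finite-sample guarantee.

Second, the excess in Theorem 3 is small: it is $1/192$ at $\alpha=3/4$. It rules out an exact guarantee for rule (b), but does not contradict the experiments of Wu et al. (2024). We make no claim about their code, the conference version of their paper, or their asymptotic theorems.

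# Appendix

## A Technical details

### A.1 Proof of Theorem 1

*Proof.* Under rule (a), if $p_j\le\alpha$ then every $p_j^{(l)}\le\alpha$, so $R_j=m$. If $p_j>\alpha$, then $j$ cannot pass with any count. Hence rule (a) has the same output as the constant counts $R_j=m$, and it suffices to work under Assumption 1.

Fix an inlier $j$ and put $t=\alpha R_j/m$.

**Step 1: integrate out $\zeta_j$.** Let

$$
\rho=\max\big\{r\in[m]:1+\#\{l\ne j:s_l\le r\}\ge r\big\}.
$$

Then $\rho\ge r^*$, and $\zeta_j$ is independent of $(\rho,p_j,R_j)$. If $j\in\mathcal R$, then $s_j\le\rho$, so at least $\rho$ of $s_1,\dots,s_m$ are at most $\rho$. In that case $|\mathcal R|\ge r^*\ge\rho$. Therefore

$$
\mathbb E\,\frac{\mathbb I\{j\in\mathcal R\}}{|\mathcal R|\vee1}
\le\mathbb E\,\frac{\mathbb I\{p_j\le t,\ \zeta_j\le\rho/R_j\}}{\rho}
\le\frac{\alpha}{m}\,\mathbb E\,\frac{\mathbb I\{p_j\le t\}}{t}.\tag{3}
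$$

**Step 2: integrate out $\xi_j$ and the centre.** Write $Z_0=Z_{2j}$ and $Z_i=Z_{1i}$ for $i\in[n]$, with covariates $X_i$ and scores $V_i$. For a nonrandom $u\in\mathbb R^d$, let $t_u$ be the value of $t$ when $\tilde X_{2j}$ is replaced by $u$. With indices running over $0,\dots,n$, set

$$
w_i=H(X_i,u),\qquad W=\sum_kw_k,\qquad A_i=\sum_{k\ne i}w_k\,\mathbb I\{V_i\le V_k\},
$$

$$
b_i=\text{length of }\ [A_i,A_i+w_i]\cap[0,t_uW].
$$

When the centre is $u$, we have $p_j=(A_0+\xi_jw_0)/W$. The probability over $\xi_j$ that $p_j\le t_u$ is then $b_0/w_0$. The centre is drawn with density $w_0$, and $b_0=0$ wherever $w_0=0$. By Tonelli's theorem,

$$
\mathbb E\,\frac{\mathbb I\{p_j\le t\}}{t}=\int\mathbb E\,\frac{b_0}{t_u}\,\mathrm du.\tag{4}
$$

**Step 3: exchange and add.** List $0,\dots,n$ by decreasing score, breaking ties arbitrarily, and let $L_i$ be the total weight listed before $i$. Then $0\le L_i\le A_i$, so moving $[A_i,A_i+w_i]$ to $[L_i,L_i+w_i]$ cannot reduce its overlap with $[0,t_uW]$. The moved intervals lie end to end. Hence

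$$
\sum_{i=0}^nb_i\le t_uW.\tag{5}
$$

The points $Z_0,\dots,Z_n$ are i.i.d. and independent of $(Z_{2l},\tilde X_{2l},\xi_l)_{l\ne j}$. Exchanging $Z_0$ and $Z_i$ leaves $W$ and $t_u$ unchanged and turns $b_0$ into $b_i$. Thus $\mathbb E(b_0/t_u)=\mathbb E(b_i/t_u)$ for every $i$, and (5) gives

$$
\int\mathbb E\,\frac{b_0}{t_u}\,\mathrm du
=\frac1{n+1}\int\mathbb E\sum_{i=0}^n\frac{b_i}{t_u}\,\mathrm du
\le\frac1{n+1}\sum_{i=0}^n\mathbb E\int H(X_i,u)\,\mathrm du=1 .
$$

So (3) is at most $\alpha/m$. Summing over $j\in\mathcal I$ proves the theorem. $\square$

### A.2 Proof of Theorem 2

*Proof.* The reduction of rule (a) and Steps 1 and 2 are unchanged. Let $\mathbb E_0$ denote expectation when $Z_0$ is drawn from $P_1$ instead, so that $\mathbb E(b_0/t_u)=\mathbb E_0\{g(X_0)b_0/t_u\}$. Put $G=\max\{g(X_i):w_i>0\}$, with $G=0$ if $W=0$. Since $b_i=0$ whenever $w_i=0$, inequality (5) and the hypothesis give

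$$
\sum_i\frac{g(X_i)\,b_i}{t_u}\le GW\le\kappa\sum_ig(X_i)\,w_i .
$$

Exchanging observations under $\mathbb E_0$ as in Step 3 bounds (4) by $\kappa\,\mathbb E_0\,g(X_0)=\kappa$. Now sum (3) over $j\in\mathcal I$. $\square$

### A.3 Proof of Theorem 3

*Proof.* A point has weight one if it shares the covariate value of the test point, and weight zero otherwise. Let $N$ be the number of calibration points with covariate $X_{21}$, and let $A$ be the number of these whose score exceeds $V_{21}$. Given $N$, the variable $A$ is uniform on $\{0,\dots,N\}$. So $p_1=(A+\xi_1)/(N+1)$ is uniform on $[0,1]$.

Both test points are inliers, so $\mathrm{FDR}=\Pr(\mathcal R\ne\emptyset)$. If only $j$ passes, it is rejected with probability $1/R_j$ over $\zeta_j$. If both pass, then $p_l^{(j)}\le p_l\le\alpha$ forces $R_1=R_2=2$, and both are rejected. By the symmetry between the two test points,

$$
\mathrm{FDR}=\sum_{j=1}^2\mathbb E\,\frac{\mathbb I\{p_j\le\alpha R_j/2\}}{R_j}
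=\alpha+\mathbb E\big[\phi(p_1)\,\mathbb I\{R_1=1\}\big],
$$

where $\phi$ equals $1$ on $[0,\alpha/2]$, equals $-1$ on $(\alpha/2,\alpha]$, and vanishes elsewhere.

The event $\{R_1=1\}=\{p_2^{(1)}>\alpha\}$ does not involve $\xi_1$. We may therefore replace $\phi(p_1)$ by the average of $\phi$ over the cell $[A/(N+1),(A+1)/(N+1)]$. Put $\theta=(n+1)\alpha-1>0$.

- If $N<n$, the first cell contains $[0,\alpha]$, so the average is zero on every cell.
- If $N=n$, then $\alpha/2\le1/(n+1)<\alpha$. The average is $\theta$ for $A=0$, is $-\theta$ for $A=1$, and is zero otherwise.

Since $\Pr(N=n)=2^{-n}$,

$$
\mathrm{FDR}-\alpha=2^{-n}\theta\,(q_0-q_1),\qquad q_a=\Pr(A=a,\ R_1=1\mid N=n).\tag{6}
$$

Condition on $N=n$, an event independent of the scores, and let $B$ be the number of calibration scores above $V_{22}$. If $V_{22}>V_{21}$ and $A\le1$, then $p_2^{(1)}\le1/(n+1)<\alpha$, so this case contributes to neither $q_0$ nor $q_1$.

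If $V_{22}<V_{21}$, then $p_2^{(1)}$ equals $(B+\xi_2)/(n+1)$ when $X_{22}=X_{21}$, and equals $\xi_2$ otherwise. Given also $B=b$, it exceeds $\alpha$ with probability

$$
\pi_b=\tfrac12\Pr(b+\xi_2>1+\theta)+\tfrac12(1-\alpha).
$$

For $0\le a\le b\le n$, the event $\{A=a,\ B=b,\ V_{22}<V_{21}\}$ specifies the ranks of the two test scores among all $n+2$ scores. It thus has probability $1/\{(n+1)(n+2)\}$, and

$$
q_0-q_1=\frac{\sum_{b=0}^n\pi_b-\sum_{b=1}^n\pi_b}{(n+1)(n+2)}=\frac{1-\alpha}{2(n+1)(n+2)} .
$$

Substituting this into (6) gives the stated value. $\square$
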